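# Sharp limits of variance regularization in regression on quantum states

Claude

*Autonomous unpublished manuscript*

## Abstract

The label of a quantum state can be predicted by an observable trained to minimize a weighted sum of squared bias and variance. We determine how much control the variance term gives, in the worst case over data with bounded labels and independently of the dimension. For each weight ratio $k>2$ the answer is one explicit exponent $\omega(k)$, which behaves as $1.509/\sqrt k$ for large $k$. The outcomes of the optimal observable have uniformly bounded moments exactly for orders below $2/(1-\omega)$. Noise of trace distance $\eta$ changes the optimal cost by at most a $k$-dependent multiple of $\eta^{\omega}$, and depolarizing noise attains this order. We also find the order of the loss caused by bounding the norm of the observable. For $k\geqslant22$, measuring only $m$ qubits without auxiliary ones causes a worst-case loss of order $2^{-\omega m}$. For uniformly distributed labels, the upper and lower bounds on all three losses have the same leading constant as $k\to\infty$.

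## I. Introduction

Kardashin, Balkybek, Palyulin and Antipin [1] predict the label $\alpha$ of a state $\rho_\alpha$ by the expectation of a trained observable. Their cost function adds the squared bias, with weight $w_{\rm ls}$, to the variance, with weight $w_{\rm var}$. They derive an equation for the optimal observable and bound its total variance when $k=w_{\rm ls}/w_{\rm var}\leqslant1$. Most of their simulations use $k=10^4$.

A variance bound leaves room for very large eigenvalues that occur very rarely. Such eigenvalues become expensive as soon as noise, or a coarse readout, makes them slightly more frequent. It is therefore natural to ask how far the control of the optimal observable extends beyond its second moment.

We show that it extends to the moments of order $p<p_*(k)$ and no further, where $p_*(5)=6$, $p_*(9)=4$ and $p_*(10^4)\approx2.03$. This threshold fixes the worst-case price of (i) noise in the labeled states, (ii) a bound on the eigenvalues, and (iii) measuring few qubits, the last for $k\geqslant22$.

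For large $k$ these prices are high. At $k=10^4$ we give a five-qubit family with uniformly distributed labels whose optimal cost is below 22% of the label variance. After depolarizing noise of strength $10^{-10}$, every observable has cost above 80% of the label variance. We also show that guaranteeing a fixed small loss takes order $\sqrt k$ measured qubits, while $O(\log k)$ suffice with auxiliary qubits.

Section II states the problem and the theorems, and Section III compares them with earlier work. The upper bounds are derived in Section IV and the matching examples in Section V. Section VI discusses their scope. Two longer calculations are given in the Appendices.

## II. Methods

### A. Problem statement

A *data set* $\mathcal T$ is a probability distribution of pairs $(\rho,\alpha)$, where $\rho$ is an $n$-qubit state and $\alpha\in[-1,1]$. Other bounded label ranges reduce to this one by an affine change. A *uniform family* is a data set with $\alpha$ uniform on $[-1,1]$ and $\rho=\rho_\alpha$ a measurable function of $\alpha$. This is the limit of a large training set analyzed in [1].

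We write $\mathbb E$ for the average over the data, $\langle H\rangle=\operatorname{Tr}\rho H$, $\Delta^2H=\langle H^2\rangle-\langle H\rangle^2$, and $V=\mathbb E\alpha^2$. Uniform families have $V=1/3$. Throughout, $k>2$. Up to normalization, the cost of [1] is

$$
R(H)=\mathbb E(\langle H\rangle-\alpha)^2+\frac1k\,\mathbb E\Delta^2H=V-2\,\mathbb E[\alpha\langle H\rangle]+Q(H), \tag{1}
$$

where

$$
Q(H)=\frac1k\,\mathbb E\langle H^2\rangle+\frac{k-1}{k}\,\mathbb E\langle H\rangle^2 .
$$

For integer $k$, $R(H)$ is the mean squared error of the average of $k$ shots.

Since $R$ is a non-negative quadratic function, it attains its minimum $R^*$ at some observable $H_0$. For all observables $H$ and $Y$,

$$
R(H)-R^*=Q(H-H_0),\qquad \frac1k\,\mathbb E\langle Y^2\rangle\leqslant Q(Y)\leqslant\mathbb E\langle Y^2\rangle . \tag{2}
$$

Taking $H=0$ gives $0\leqslant R^*\leqslant V$ and $\mathbb E\langle H_0^2\rangle\leqslant k$.

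### B. Noise, norm and number of measured qubits

We consider three losses. Each is a supremum over uniform families on any number of qubits.

- $W_{\rm noise}(\eta)$ is the largest change of $R^*$ when each $\rho$ is replaced by a state $\rho'$ with the same label and $\mathbb E\,\tfrac12\|\rho-\rho'\|_1\leqslant\eta$. The observable is thus retrained on the noisy data.
- $W_{\rm norm}(M)$ is the largest value of $\inf R(H)-R^*$, with the infimum over $\|H\|\leqslant M$.
- $W_{\rm read}(m)$ is the same quantity with the infimum over

$$
H=\sum_{i=1}^{2^m}x_i\,U^\dagger\big(I^{\otimes(n-m)}\otimes|i\rangle\langle i|\big)U, \tag{3}
$$

where $n\geqslant m$, and the unitary $U$ and the real numbers $x_i$ are arbitrary.

Equation (3) is the $m$-qubit readout of [1]. It describes exactly the observables whose eigenvalue multiplicities are divisible by $2^{n-m}$.

### C. Summary of the results

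For $0<z<1$ let

$$
S(z)=\max_{v>0}\frac{\sinh zv}{\cosh v}.
$$

This function is continuous and increases strictly from 0 to 1. We define $\omega=\omega(k)$, $\beta$ and $p_*$ by

$$
(k-1)S(\omega)^2=1,\qquad \beta=\frac{\omega}{1-\omega},\qquad p_*=\frac2{1-\omega}=2+2\beta . \tag{4}
$$

For example, $\omega(5)=2/3$, $\omega(9)=1/2$ and $\omega(10^4)\approx0.01509$.

Let $\lambda=\max_v v/\cosh v=0.6627\ldots$ be the Laplace limit constant. Then $\lambda z\leqslant S(z)=\lambda z+O(z^3)$, so

$$
\omega\leqslant\frac1{\lambda\sqrt{k-1}}<\frac3{\sqrt k},\qquad \omega=\frac{1+O(1/k)}{\lambda\sqrt k}. \tag{5}
$$

In particular, $k\geqslant22$ implies $\omega\leqslant1/3$ and $\beta\leqslant1/2$. The constants in $O(\cdot)$ are absolute, and asymptotic estimates in $k$ refer to $k\geqslant22$.

**Theorem 1.** *Let $k>2$ and $2<p<p_*$. For every data set,*

$$
\big(\mathbb E\langle|H_0|^p\rangle\big)^{1/p}\leqslant\frac{k}{1-(k-1)S(1-2/p)^2}. \tag{6}
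$$

*At $p=p_*$, the left side is unbounded over uniform families.*

**Theorem 2.** *For each $k>2$ there are constants $0<c_k\leqslant C_k$ such that, for all $0<\eta\leqslant1$ and $M\geqslant1$,*

$$
c_k\,\eta^\omega\leqslant W_{\rm noise}(\eta)\leqslant C_k\,\eta^\omega,\qquad c_kM^{-2\beta}\leqslant W_{\rm norm}(M)\leqslant C_kM^{-2\beta}.
$$

*If $k\geqslant22$, then also, for all $m\geqslant1$,*

$$
c_k2^{-\omega m}\leqslant W_{\rm read}(m)\leqslant C_k2^{-\omega m}.
$$

*Both $c_k$ and $C_k$ equal $\tfrac13+O(\ln k/\sqrt k)$. The lower bound on $W_{\rm noise}$ is achieved by depolarizing noise on at most $\log_2\ln(k/\eta)+O(1)$ qubits.*

We prove the upper bounds for arbitrary data sets, with $V$ in place of $1/3$.

## III. Relation to the literature

Variance regularization was proposed by Kreplin and Roth [2] for classical inputs, and the cost (1) for labeled quantum states is from [1]. At $k=1$ it is the Bayesian error minimized by Personick [3]. The general bounds in [1] concern second moments. Theorem 1 finds the full range of moments that can be bounded independently of the data for $k>2$.

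The question of when fewer measured qubits suffice was raised in [1]. The closest study is by Kardashin and Antipin [4]. For a particular mixture of two states, they find the least variance $(1-\alpha)\big(\alpha+1/(2^m-1)\big)$ of an unbiased observable (3) with $m<n$. Its dependence on $m$ decays as $2^{-m}$. Theorem 2 gives the worst case over all families for the cost (1) with $k\geqslant22$, where the decay is much slower.

Balkybek et al. [5] minimize the same cost over a prescribed linear span of observables and use symmetry to reduce the problem, as we do in Appendix B. Lo Monaco et al. [6] study ill-conditioning caused by shot noise in training. Zhang et al. [7] study noise as a regularizer. We know of no earlier dimension-free continuity bound for $R^*$ that is sharp for $k>2$.

Our tools come from the theory of symmetric Markov operators. Reducing an $L^p$ estimate to an inequality between two numbers is the method of Stroock and Varopoulos [8] and of Liskevich and Perelmuter [9]. The cutoff in Section IV C is modeled on the IMS localization formula [10]. The spectrum of a Markov operator on $L^p$ is known to depend on $p$ in general [11], and our example is built on a standard instance, the biased nearest-neighbor walk. The proofs below use no theorem from these works.

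## IV. Theoretical arguments

### A. Two shots on the same state

Draw $(\rho,\alpha)$ from the data, and let $h,h'$ be the outcomes of two independent measurements of an observable $H$ in $\rho$. For a function $u$ we abbreviate $u=u(h)$ and $u'=u(h')$. From now on $\mathbb E$ also averages over the outcomes. The pair $(h,h')$ is exchangeable, and

$$
\mathbb E[uu']=\mathbb E\langle u(H)\rangle^2\geqslant0,\qquad kQ(u(H))=\mathbb Eu^2+(k-1)\,\mathbb E[uu']. \tag{7}
$$

**Lemma 1.** *Let $0<z<1$. Let $u$ be a real function and $t$ a positive function such that $|\ln(t/t')|\leqslant z\big|\ln|u/u'|\big|$ whenever $uu'<0$. Then*

$$
\mathbb E\Big[uu'\frac t{t'}\Big]\geqslant\big(1+S(z)^2\big)\mathbb E[uu']-S(z)^2\,\mathbb Eu^2 .
$$

*Proof.* We claim that, pointwise,

$$
uu'\Big(\frac t{t'}+\frac{t'}t-2\Big)\geqslant-S(z)^2(u-u')^2 .
$$

If $uu'\geqslant0$, the left side is non-negative. Otherwise write $|u/u'|=e^{\pm2v}$ with $v\geqslant0$. Then $(u-u')^2=4|uu'|\cosh^2v$, and the bracket is at most $4\sinh^2zv\leqslant4S(z)^2\cosh^2v$. This proves the claim. Averaging it and using exchangeability gives the lemma. ∎

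### B. Upper bound on the moments

Let $H=H_0$ and $z=1-2/p$. Take $u(x)=\operatorname{sgn}(x)|x|^{p/2}$ and $t(x)=|u(x)|^z$, with $t(0)=1$. Then $h=u/t$ and $|ut|=|h|^{p-1}$.

The derivative of $R$ at $H_0$ vanishes in the direction $u(H_0)t(H_0)$, which means

$$
\mathbb Eu^2+(k-1)\,\mathbb E\Big[uu'\frac t{t'}\Big]=k\,\mathbb E[\alpha ut].
$$

Lemma 1, Eq. (7) and Hölder's inequality give

$$
\big(1-(k-1)S(z)^2\big)\,\mathbb E|h|^p\leqslant k\,\mathbb E|h|^{p-1}\leqslant k\big(\mathbb E|h|^p\big)^{1-1/p}.
$$

The factor on the left is positive when $p<p_*$. This proves (6).

### C. Shrinking the eigenvalues

To reach the exact exponent, we remove the large eigenvalues with a map that never increases $Q$.

**Lemma 2.** *Let $M\geqslant k$. There is a function $f_M$, depending only on $k$ and $M$, with $|f_M(x)|\leqslant|x|$ for all $x$ and $f_M(x)=0$ for $|x|\geqslant M$, such that for every data set*

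$$
R(f_M(H_0))-R^*\leqslant A\,(k/M)^{2\beta}. \tag{8}
$$

*For $k\geqslant22$ one can take $A=V+16\beta\leqslant9$. For $2<k<22$ one can take a constant $A\geqslant1$ depending only on $k$.*

*Proof.* Put $\tau=(k/M)^\beta\leqslant1$. For real $u$ define

$$
t=\min\big\{1,\max\{\tau,(|u|/M)^\omega\}\big\},\qquad x=\frac u2\Big(\frac1t+t\Big),\qquad f=\frac u2\Big(\frac1t-t\Big).
$$

Since $\omega<1$, the map $u\mapsto x$ is an increasing bijection of the real line. We can therefore regard $u$, $t$ and $f=f_M$ as functions of $x$. Clearly $|f|\leqslant|x|$. If $|x|\geqslant M$, then $u=x$, $t=1$ and $f=0$.

We have $x-f=ut$ and $x+f=u/t$. By (7) and exchangeability,

$$
k\big[Q(H_0)-Q(f(H_0))\big]=\mathbb Eu^2+(k-1)\,\mathbb E\Big[uu'\frac t{t'}\Big]\geqslant k\,\mathbb E[uu'].
$$

The inequality is Lemma 1 with $z=\omega$, combined with (4). That lemma applies because $\ln t$ is an $\omega$-Lipschitz function of $\ln|u|$.

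Substituting into (1), and using $2\tau\alpha\langle u(H_0)\rangle-\langle u(H_0)\rangle^2\leqslant\tau^2\alpha^2$, we obtain

$$
R(f(H_0))-R^*\leqslant2\,\mathbb E[\alpha ut]-\mathbb E[uu']\leqslant\tau^2V+2\,\mathbb E\big[|u|(t-\tau)\big].
$$

Let $y=t/\tau\geqslant1$, and note that $|u|\leqslant2t|x|$. If $y>1$, then $t\leqslant(2t|x|/M)^\omega$, which rearranges to $y\leqslant(2|x|/k)^\beta$. Hence $y\leqslant(1+2|x|/k)^\beta$ in all cases. Since $y(y-1)\leqslant y^2-1$,

$$
2\,\mathbb E\big[|u|(t-\tau)\big]\leqslant4\tau^2\,\mathbb E\Big[|h|\big((1+2|h|/k)^{2\beta}-1\big)\Big].
$$

For $k\geqslant22$ we have $2\beta\leqslant1$, so the right side is at most $16\beta\tau^2\,\mathbb Eh^2/k\leqslant16\beta\tau^2$. For any $k>2$, the expectation involves moments of order at most $1+2\beta<p_*$. By (6) it is bounded in terms of $k$ alone. ∎

### D. Upper bounds on the losses

**Norm.** Since $\|f_M(H_0)\|\leqslant M$, Lemma 2 bounds the loss by $Ak^{2\beta}M^{-2\beta}$. For $M<k$ the same bound is met by $H=0$, because $V\leqslant A$.

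**Noise.** A labeled state contributes

$$
\frac1k\langle(H-\alpha)^2\rangle+\frac{k-1}k\langle H-\alpha\rangle^2
$$

to the cost. If $\|H\|\leqslant M$ with $M\geqslant1$, replacing $\rho$ by $\rho'$ changes this by at most $8M^2\|\rho-\rho'\|_1$. So $R(H)$ changes by at most $16M^2\eta$.

Choose $M^2=\eta^{\omega-1}/k$, for which $(k/M)^{2\beta}=k^{3\beta}\eta^\omega$. If $M\geqslant k$, we use $f_M(H_0)$ on the noisy data $\mathcal T'$, and then repeat the argument with $\mathcal T$ and $\mathcal T'$ exchanged. This gives

$$
|R^*(\mathcal T')-R^*(\mathcal T)|\leqslant\Big(Ak^{3\beta}+\frac{16}k\Big)\eta^\omega . \tag{9}
$$

If $M<k$, the right side exceeds $V$, and (9) holds trivially.

**Measured qubits.** In Appendix A we round the eigenvalues of $f_M(H_0)$ so that their multiplicities fit (3). For $k\geqslant22$ the resulting observable $G$ satisfies

$$
R(G)-R^*\leqslant\big(V+O(\ln k/\sqrt k)\big)2^{-\omega m}. \tag{10}
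$$

By (5), the constants in the norm and noise bounds are also $V+O(\ln k/\sqrt k)$. This proves the upper bounds of Theorem 2.

## V. Results

### A. A family with a heavy-tailed optimal observable

One construction gives all the lower bounds. Most of its states carry a weak signal about the label. The eigenvalue that amplifies this signal creates a bias on some rarer states. Cancelling that bias requires a larger eigenvalue of opposite sign, which creates a bias on still rarer states, and so on.

Fix a maximizer $v$ in the definition of $S(\omega)$. It satisfies

$$
\cosh^2v=(k-1)\sinh^2\omega v,\qquad \tanh v=\omega\coth\omega v. \tag{11}
$$

The second identity gives $\tanh v>1/v$, so $v>1$. For an integer $N\geqslant1$ put

$$
q_s=\frac{2\omega}3\,e^{-(4s-2)v}\coth v,\qquad q=\sum_{s=1}^Nq_s\leqslant\frac{\omega}{6\sinh^2v}<\frac\omega6 .
$$

Split the Hilbert space into nonzero orthogonal blocks indexed by $*$ and by $(s,\pm)$ for $s=0,\dots,N$. The blocks $(s,+)$ and $(s,-)$ have equal dimensions, and the dimensions are otherwise free. Let $P_*$ and $P_s^\pm$ be the maximally mixed states of the blocks.

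For $|\alpha|\geqslant q$, the labeled state is

$$
\rho_\alpha=\Big(1-\frac1{\sqrt k}\Big)P_*+\frac1{\sqrt k}\Big(\frac{1+\alpha}2P_0^++\frac{1-\alpha}2P_0^-\Big). \tag{12}
$$

For the remaining labels, cut $[0,q)$ into intervals $I_s^\pm$ of length $q_s/2$, where $s=1,\dots,N$, and set

$$
\rho_\alpha=\frac{e^vP_{s-1}^\pm+e^{-v}P_s^\pm}{2\cosh v}\qquad\text{if }|\alpha|\in I_s^\pm . \tag{13}
$$

This defines a uniform family. For any observable let $x_s(H)=\frac12\operatorname{Tr}H(P_s^+-P_s^-)$. The next lemma shows that even a tiny penalty on $x_N$ is costly.

**Lemma 3.** *Let $0<\zeta\leqslant1$, and let $N$ be the least integer with $e^{4vN}\geqslant k/\zeta$. For all block dimensions and every observable $H$,*

$$
R(H)+\frac\zeta k\,x_N(H)^2\geqslant R^*+\gamma_k\zeta^\omega .
$$

*Here $\gamma_k\in(0,1)$ depends only on $k$, and $\gamma_k=\frac13-O(\ln k/\sqrt k)$.*

We prove this in Appendix B by solving the regression problem exactly. The same solution shows that $\mathbb E\langle|H_0|^{p_*}\rangle\to\infty$ as $N\to\infty$, which completes Theorem 1.

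### B. Depolarizing noise

Give each block $(N,\pm)$ a quarter of the space. Let the other blocks $(s,\pm)$ be one-dimensional, and let $*$ take the rest. This is possible when $2^{n-1}>2N$.

Let $\iota=I/2^n$ and $\rho'=(1-\eta)\rho+\eta\iota$. For any $H$, the observable $\tilde H=(1-\eta)H+\eta\langle H\rangle_\iota I$ satisfies $\langle H\rangle_{\rho'}=\langle\tilde H\rangle_\rho$. Since the variance is concave in the state,

$$
\Delta^2_{\rho'}H\geqslant(1-\eta)\Delta_\rho^2H+\eta\Delta_\iota^2H\geqslant\Delta^2_\rho\tilde H+\eta\Delta_\iota^2\tilde H .
$$

From $\iota\geqslant\frac14(P_N^++P_N^-)$ we get $\Delta^2_\iota\tilde H\geqslant\frac12x_N(\tilde H)^2$. Apply Lemma 3 with $\zeta=\eta/2$. The cost of $H$ on the noisy data is then at least

$$
R(\tilde H)+\frac\eta{2k}x_N(\tilde H)^2\geqslant R^*+\gamma_k2^{-\omega}\eta^\omega . \tag{14}
$$

Since $N\leqslant1+\frac14\ln(2k/\eta)$, the number of qubits is as stated in Theorem 2.

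General measurements do not avoid (14). A POVM $\{\Pi_i\}$ with outcomes $x_i$ costs at least as much as the observable $\sum_ix_i\Pi_i$, because $\sum_ix_i^2\Pi_i\geqslant(\sum_ix_i\Pi_i)^2$.

As an example, take $k=10^4$, $N=7$ and $n=5$. In the notation of Appendix B,

$$
v\approx1.19977,\quad X\approx0.25344,\quad b\approx1.01478,\quad \xi^*\approx0.75574,\quad 3D\approx0.5848,
$$

and $3R^*\approx0.2169$. At $\eta=10^{-10}$, Eq. (19) shows that the left side of (14) exceeds $0.801/3$ for every observable. These are the figures quoted in Section I.

### C. Bounded observables

If $\|H\|\leqslant M$, then $|x_N(H)|\leqslant M$. Lemma 3 with $\zeta^{1-\omega}=\gamma_k/M^2$ gives

$$
R(H)-R^*\geqslant\gamma_k\zeta^\omega-\frac{\zeta M^2}k=\Big(1-\frac1k\Big)\gamma_k^{1+\beta}M^{-2\beta}.
$$

### D. Measuring fewer qubits

Now let all blocks $(s,\pm)$ be one-dimensional, and choose $n$ with $2^{n-m}\geqslant4N+4$. Let $H$ have the form (3). Each of its eigenprojectors $\Pi$ satisfies

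$$
\operatorname{Tr}\Pi P_*\geqslant\frac{2^{n-m}-(2N+2)}{2^n}\geqslant2^{-m-1}.
$$

Considering the eigenvalue farthest from $c=\operatorname{Tr}HP_*$, we find

$$
\Delta_{P_*}^2H\geqslant2^{-m-1}\|H-c\|^2\geqslant2^{-m-1}x_N(H)^2 .
$$

Let $\hat H$ act on each block as the scalar $\operatorname{Tr}HP$, where $P$ is the state of that block. Every $\rho_\alpha$ is a mixture of block states. Hence $\hat H$ has the same expectations as $H$, and its variance is smaller by the weighted sum of the variances $\Delta_P^2H$. The average weight of $P_*$ is $(1-q)(1-k^{-1/2})>1/5$. Therefore

$$
R(H)\geqslant R(\hat H)+\frac1{5k}\Delta^2_{P_*}H . \tag{15}
$$

This inequality holds for every observable and all block dimensions.

Since $x_N(\hat H)=x_N(H)$, Lemma 3 with $\zeta=2^{-m}/10$ gives

$$
R(H)-R^*\geqslant\gamma_k10^{-\omega}\,2^{-\omega m}.
$$

The constants in the three lower bounds are positive and equal $\frac13-O(\ln k/\sqrt k)$. This completes the proof of Theorem 2.

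## VI. Discussion

The variance term makes the optimal cost uniformly continuous in the data, in any dimension. For large $k$, however, the continuity is very weak. By (5) and Theorem 2, for fixed $s>0$,

$$
\lim_{k\to\infty}W_{\rm noise}\big(e^{-s\sqrt k}\big)=\tfrac13\,e^{-s/\lambda}.
$$

Noise of strength $e^{-o(\sqrt k)}$ can thus raise the optimal cost from nearly zero to nearly $1/3$, the cost of always predicting zero.

This sensitivity comes from averaging unbounded eigenvalues. For integer $k$, take any estimator that uses $k$ replicas and has values in $[-1,1]$. Its mean squared error changes by at most $4k\eta$, since the joint state of the replicas moves by at most $k\eta$ in average trace distance. Clipping the final estimate therefore gives a stable error, although that error is no longer the quadratic cost (1).

The results also quantify the benefit of Naimark's extension observed in [1,4]. Fix $0<\delta<1/3$ and let $k\to\infty$. To guarantee a loss of at most $\delta$ on all uniform families with the readout (3),

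$$
m=(\lambda+o(1))\sqrt k\,\log_2\frac1{3\delta}
$$

measured qubits are necessary and sufficient. With auxiliary qubits, $m=O(\log(k/\delta))$ suffices, as shown in Appendix A.

The lower bounds are worst-case statements. Our family consists of commuting states and depends on very rare ones, so the effect belongs to the limit of large training sets. We make no claim that the particular tasks simulated in [1] are fragile. For $2<k<22$ we have proved only the lower bound on $W_{\rm read}$. It would be useful to know which regularity conditions on $\alpha\mapsto\rho_\alpha$ improve the exponent.

## References

[1] A. Kardashin, Y. Balkybek, V. V. Palyulin and K. Antipin, Predicting properties of quantum systems by regression on a quantum computer, arXiv:2407.08847.

[2] D. A. Kreplin and M. Roth, Reduction of finite sampling noise in quantum neural networks, arXiv:2306.01639.

[3] S. D. Personick, Application of quantum estimation theory to analog communication over quantum channels, IEEE Trans. Inf. Theory 17, 240 (1971).

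[4] A. Kardashin and K. Antipin, On measurement-dependent variance in quantum neural networks, arXiv:2601.08029.

[5] Y. Balkybek, A. Kardashin, V. V. Palyulin and K. Antipin, Parametrized-circuit-free quantum regression with variance regularization, arXiv:2607.02696.

[6] G. Lo Monaco, S. Lorenzo, A. Ferraro, M. Paternostro, G. M. Palma and L. Innocenti, Who can sample forever? Shot noise effects in quantum linear regression, arXiv:2610.12015.

[7] Z. Zhang, Z. Jia, X. Li and Y. Dong, A theory of finite-noise optima and generalization in quantum machine learning, arXiv:2608.24229.

[8] D. W. Stroock, *An Introduction to the Theory of Large Deviations* (Springer, 1984); N. Th. Varopoulos, Hardy–Littlewood theory for semigroups, J. Funct. Anal. 63, 240 (1985).

[9] V. A. Liskevich and M. A. Perelmuter, Analyticity of submarkovian semigroups, Proc. Amer. Math. Soc. 123, 1097 (1995).

[10] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators* (Springer, 1987), Chapter 3.

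[11] S. Kusuoka and I. Shigekawa, Exponential convergence of Markovian semigroups and their spectra on $L^p$-spaces, Kyoto J. Math. 54 (2014).

## Appendix A: Rounding the eigenvalues

Here $k\geqslant22$, so $\omega\leqslant1/3$, $\beta\leqslant1/2$ and $k^\beta=O(1)$.

### 1. Proof of (10)

Write $K=2^m$ and $d=2^n$. If $K<k^{12}$, take $G=0$. Its loss is at most $V\leqslant Vk^{12\omega}K^{-\omega}$, which gives (10).

Otherwise put $M^2=K^{1-\omega}/k^3$, so that $M\geqslant k$, and let $F=f_M(H_0)$. By (2) and (8),

$$
Q(F-H_0)\leqslant Ak^{5\beta}K^{-\omega}. \tag{16}
$$

We first bound the fourth moment of $F$. For $y\geqslant k$, the function $x-f_y(x)$ equals $x$ when $|x|\geqslant y$. So (2) and (8) imply

$$
\mathbb E\big[h^2\mathbf 1_{|h|\geqslant y}\big]\leqslant9k\,(k/y)^{2\beta}.
$$

This also holds for $0<y<k$, since $\mathbb Eh^2\leqslant k$. Integrating against $2y\,dy$ over $[0,M]$ gives

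$$
\mathbb E\langle F^4\rangle\leqslant\mathbb E\big[h^2\min(h^2,M^2)\big]\leqslant18kM^2k^{5\beta}K^{-\omega}.
$$

Let $|i\rangle$ be an eigenbasis of $F$ with eigenvalues $f_i$, and put $r_i=\mathbb E\langle i|\rho|i\rangle$. Since $\sum_ir_i(1+f_i^2/k)\leqslant2$, at least $d/2$ indices satisfy both $r_i\leqslant4/d$ and $r_if_i^2\leqslant4k/d$. Let $J=\lceil\sqrt K\rceil$, and set aside $2Jd/K\leqslant d/2$ of these indices as spares.

For every other index, round $f_i$ toward zero to a value $g_i$ in the grid

$$
\{0\}\cup\{\pm kM/j:\ 1\leqslant j\leqslant J\}.
$$

The error is at most $\max\{2f_i^2/(kM),\,kM/J\}$. These indices therefore contribute at most

$$
\frac{4\,\mathbb E\langle F^4\rangle}{k^2M^2}+\frac{k^2M^2}{J^2}\leqslant\frac{72k^{5\beta}+1}{k}K^{-\omega}
$$

to $\sum_ir_i(g_i-f_i)^2$.

Give each of the $2J$ nonzero grid values fewer than $d/K$ spares, so that its multiplicity becomes divisible by $d/K$. Give the remaining spares the value zero. The multiplicity of zero is then divisible by $d/K$ as well, so $G=\sum_ig_i|i\rangle\langle i|$ has the form (3).

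The spares contribute at most

$$
2\sum_{\rm spare}r_i(f_i^2+g_i^2)\leqslant\frac{16kJ}K+\frac{16}K\sum_{j\geqslant1}\frac{k^2M^2}{j^2}\leqslant\frac{32+27}{k}K^{-\omega},
$$

where we used $K^{1/2-\omega}\geqslant K^{1/6}\geqslant k^2$.

By (2), $Q(G-F)=O(K^{-\omega}/k)$. The triangle inequality for $\sqrt Q$ and (16) now give (10).

### 2. Auxiliary qubits

Let $0<\delta<1/3$, and choose $M$ with $9(k/M)^{2\beta}=\delta/4$. Then $\ln M=O(\sqrt k\ln(1/\delta))$, and $F=f_M(H_0)$ satisfies $Q(F-H_0)\leqslant\delta/4$.

Put $\nu^2=\delta/(8k)$. Obtain $G$ by rounding the eigenvalues of $F$ toward zero to the grid $\{0\}\cup\{\pm\nu(1+\nu)^j:j\geqslant0\}$. Then $Q(G-F)\leqslant\nu^2(1+k)\leqslant\delta/4$, so $R(G)-R^*\leqslant\delta$.

The number of distinct eigenvalues of $G$ is polynomial in $k/\delta$. A unitary can write the index of the eigenspace into $O(\log(k/\delta))$ auxiliary qubits, and measuring those qubits measures $G$.

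## Appendix B: Exact solution for the family (12)–(13)

### 1. Reduction to a chain

Let $Z$ be a Hermitian unitary that exchanges each pair of blocks $(s,\pm)$ and fixes the block $*$. The distribution of $\rho$ is invariant under conjugation by $Z$. The states (13) depend only on $|\alpha|$, so $\mathbb E[\alpha\rho]$ is proportional to $P_0^+-P_0^-$. By (1), $R(-ZHZ)=R(H)$.

Inequality (15) and convexity then give $R(H)\geqslant R(\bar H)$, where $\bar H=\frac12(\hat H-Z\hat HZ)$. This observable is zero on $*$ and equals $\pm x_s$ on $(s,\pm)$, with $x_s=x_s(H)$.

Substitute $x_s=(-1)^s\sqrt k\,e^{2vs}\xi_s$, and put $\theta=2\omega v$ and $X=N\theta$. From (11),

$$
(k-1)\cosh\theta=k+\cosh2v,\qquad (k-1)\,\omega\sinh\theta=\sinh2v .
$$

Also $\tanh(\theta/2)=\omega\coth v\leqslant\omega\coth1$, so $\theta=O(k^{-1/2})$.

In the states (12), $\langle\bar H\rangle=\alpha\xi_0$ and $\langle\bar H^2\rangle=\sqrt k\,\xi_0^2$. They contribute $-2a\xi_0+g\xi_0^2$ to $3R-1$, where

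$$
a=1-q^3,\qquad g=a\Big(1-\frac1k\Big)+\frac{3(1-q)}{\sqrt k}.
$$

In the states (13) with index $s$, the mean is $\pm(e^vx_{s-1}+e^{-v}x_s)/(2\cosh v)$ and the variance is $(x_s-x_{s-1})^2/(4\cosh^2v)$. They have total probability $q_s$, and contribute to $3R-1$ the amount

$$
\frac{k(\xi_{s-1}-\xi_s)^2+(e^{-v}\xi_{s-1}+e^v\xi_s)^2}{(k-1)\sinh\theta}
=\frac{(\xi_{s-1}^2+\xi_s^2)\cosh\theta-2\xi_{s-1}\xi_s}{\sinh\theta}+\omega(\xi_s^2-\xi_{s-1}^2).
$$

The last terms telescope when summed over $s$.

### 2. Minimization

For fixed $\xi_0$ and $\xi_N$, the minimum is reached when $\xi_{s-1}+\xi_{s+1}=2\xi_s\cosh\theta$ for $0<s<N$. The solution is

$$
\xi_s=\frac{\xi_0\sinh(X-s\theta)+\xi_N\sinh s\theta}{\sinh X}. \tag{17}
$$

With $b=g-\omega$, the cost becomes

$$
3R=1-2a\xi_0+b\xi_0^2+\omega\xi_N^2+\frac{(\xi_0^2+\xi_N^2)\cosh X-2\xi_0\xi_N}{\sinh X}.
$$

From $q<\omega/6$ and (5) we have $1<g\leqslant1+3/\sqrt k$, so $b>0$. The optimal $\xi_0$ and the resulting cost are

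$$
\xi_0=\frac{a\sinh X+\xi_N}{b\sinh X+\cosh X},\qquad 3R=1-\frac{(a+\xi_N/\sinh X)^2}{b+\coth X}+(\omega+\coth X)\xi_N^2 . \tag{18}
$$

Completing the square in $\xi_N$ shows that every observable satisfies

$$
R(H)-R^*\geqslant D\Big(1-\frac{\xi_N}{\xi^*}\Big)^2, \tag{19}
$$

where

$$
\xi^*=\frac a{(1+b\omega)\sinh X+(b+\omega)\cosh X},\qquad 3D=\frac{a\,\xi^*}{b\sinh X+\cosh X},
$$

and $3R^*=1-a^2/(b+\coth X)-3D$.

### 3. Proof of Lemma 3

We have $a\geqslant1-\omega/6$, and each of $b$, $b+\omega$ and $1+b\omega$ is at most $1+12/\sqrt k$. Put

$$
\sigma=\frac{1-\omega/6}{1+12/\sqrt k}.
$$

Then $\xi^*\geqslant\sigma e^{-X}$ and $3D\geqslant\sigma^2e^{-2X}$.

The choice of $N$ gives $\zeta x_N^2/k=\zeta e^{4vN}\xi_N^2\geqslant k\xi_N^2$. Writing $y=\xi_N/\xi^*$ and using (19),

$$
R(H)+\frac\zeta kx_N^2-R^*\geqslant\sigma^2e^{-2X}\Big[\frac{(1-y)^2}3+ky^2\Big]\geqslant\frac{\sigma^2e^{-2X}}{3+1/k}.
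$$

By minimality of $N$, $e^{-2X}=(e^{4vN})^{-\omega}\geqslant e^{-2\theta}(\zeta/k)^\omega$. The lemma follows with

$$
\gamma_k=\frac{\sigma^2e^{-2\theta}k^{-\omega}}{3+1/k}=\frac13-O\Big(\frac{\ln k}{\sqrt k}\Big).\qquad∎
$$

### 4. Divergence of the critical moment

The average state has full rank, so $Q$ is positive definite and $H_0$ is unique. It is given by (17) and (18) with $\xi_N=\xi^*>0$. Hence $\xi_0\geqslant a/(b+\coth\theta)$, and for $1\leqslant s<N$,

$$
\xi_s\geqslant\xi_0\,(1-e^{-2\theta})\,e^{-s\theta}.
$$

It follows that $|x_s|\geqslant c\,e^{2v(1-\omega)s}=c\,e^{4vs/p_*}$.

The blocks $(s,\pm)$ are observed with total probability at least $q_se^{-v}/(2\cosh v)=c'e^{-4vs}$. The constants $c,c'>0$ depend only on $k$. Therefore

$$
\mathbb E\langle|H_0|^{p_*}\rangle\geqslant c^{p_*}c'\,(N-1),
$$

which is unbounded in $N$. ∎
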